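# OPTIMAL ACCURACY OF PRINCIPAL ANGLES IN AN A-BASED SCALAR PRODUCT COMPUTED FROM INEXACT PRODUCTS WITH A

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalar product defined by a symmetric positive definite matrix $A$ is often available only through a device that multiplies vectors by $A$. Known error bounds for orthogonalization in this product grow linearly with the condition number $\kappa$, and so do errors observed in computing principal angles. We consider a device that returns $Ax$ with an arbitrary error of norm at most $\varepsilon\|Ax\|$, all other arithmetic being exact. For two $q$-dimensional subspaces, we show that $O(kq)$ calls give all principal angles, however small, with a root-mean-square relative error of order

$$\rho=\varepsilon\left(1+\frac{\sqrt\kappa}{k^{\,1-(\arcsin\varepsilon)/\pi}}\right),$$

provided that $\rho\sqrt q$ is below an absolute constant. In dimension at least $2(k+1)q$ and for $\kappa\ge2$, no deterministic algorithm with $kq$ calls has a worst-case error of smaller order. Thus the condition number determines the cost but does not limit the attainable accuracy, which is $O(\varepsilon)$ even when $\varepsilon\kappa\gg1$. The algorithm also produces a nearly $A$-orthonormal basis.

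**Key words.** principal angles, canonical correlations, scalar product, inexact matrix-vector products, orthogonalization, relative accuracy, lower bounds

## 1. Introduction.

Let $A$ be a real symmetric $n$-by-$n$ matrix, scaled so that

$$\kappa^{-1}I\le A\le I, \tag{1.1}$$

and let $\mathcal F,\mathcal G\subset R^n$ be subspaces of dimensions $p\ge q\ge1$. Their *principal angles* $0\le\theta_1\le\dots\le\theta_q\le\pi/2$ in the scalar product $x^TAy$ are the arccosines of the singular values of $Q_F^TAQ_G$, where $Q_F$ and $Q_G$ hold $A$-orthonormal bases of the subspaces. We write $\|x\|_A=(x^TAx)^{1/2}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

For $A=I$, the computation of the angles is well understood [3, 5]. Knyazev and Argentati [8] extend the sine and cosine algorithms to a general $A$, which may be supplied as a device computing $Ax$. They make two observations in their last experiment. First, the error grows about linearly with $\kappa$. Second, it drops considerably when intermediate results are kept in extended-precision registers. The analyses of orthogonalization in an $A$-based scalar product [11, 14] likewise bound the worst-case loss of orthogonality of the best algorithms by a multiple of $\kappa$.

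This raises a basic question. If a device delivers a fixed number of correct digits of $Ax$, how many digits of the angles can be recovered, and at what cost?

We assume that, given any $x\in R^n$, the device returns $y=\operatorname{dev}(x)$ with

$$\|y-Ax\|\le\varepsilon\|Ax\|,\qquad 0<\varepsilon\le 1/2. \tag{1.2}$$

The errors may be chosen by an adversary, anew at each call. Examples are a product that is accumulated exactly and then rounded, a product that is truncated or compressed to a relative tolerance, and an inner iteration run to a prescribed relative forward error. An algorithm knows $\varepsilon$, $\kappa$, $\mathcal F$ and $\mathcal G$. As in the theory of inexact Krylov methods [15], *arithmetic outside the device is exact*. We count only calls to the device.

Put

$$\alpha=\arcsin\varepsilon,\qquad \beta=2-\frac{2\alpha}{\pi}\in[5/3,\,2),\qquad \rho(k)=\varepsilon\left(1+\frac{\sqrt\kappa}{k^{\beta/2}}\right).$$

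We measure the quality of computed angles $\hat\theta_i$ by

$$\operatorname{err}=\Big(\frac1q\sum_{\theta_i>0}\big(\hat\theta_i/\theta_i-1\big)^2\Big)^{1/2}.$$

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

**THEOREM 1.1.** *Assume (1.1) and (1.2). Let $k\ge1$ and $\sqrt{p+q}\,\rho(k)\le c$. The deterministic Algorithm 6.1 makes at most $Ck(p+q)$ calls. It returns a basis $Q$ of $\mathcal F+\mathcal G$ and angles $\hat\theta_i$ such that zero angles are found exactly and*

$$\|Q^TAQ-I\|_F\le C\sqrt{p+q}\;\rho(k),\qquad \operatorname{err}\le C\sqrt{\frac{p+q}{q}}\;\rho(k).$$

**THEOREM 1.2.** *Let $\kappa\ge2$ and $p=q$, let $k$ be a positive integer, and let $n\ge2(k+1)q$. There are subspaces $\mathcal F,\mathcal G$ on which every deterministic algorithm making at most $kq$ calls has*

$$\operatorname{err}\ge c\min\{1,\rho(k)\}$$

*for some $A$ satisfying (1.1) and some answers satisfying (1.2).*

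For $p=q$, in the range where both theorems apply, the bounds agree up to absolute constants in all of $\varepsilon$, $\kappa$, $k$ and $q$. A bounded number of calls per dimension gives the error $\varepsilon\sqrt\kappa$. Further calls reduce it almost in inverse proportion to their number, until it reaches the level $\varepsilon$ at $k=\kappa^{1/\beta}$. This value of $k$ is $O(\sqrt\kappa)$ whenever $\varepsilon\log\kappa$ is bounded.

The error model (1.2) has been studied mainly for gradient methods, e.g., [6, 9]. The closest result known to us is by Vasin and Gasnikov [17]. They use fixed affine perturbations of the gradient of a quadratic to obtain a lower bound on the convergence rate with the exponent $1/\beta$. Exponents determined by an angle also occur for nonsymmetric linear systems [4]. We do not claim this exponent as new. Those papers ask how fast an iteration converges, whereas our question is how accurately the scalar product itself can be recovered. Our contributions are the removal of $\kappa$ from the attainable accuracy and the sharp relation between accuracy and cost, including against algorithms that mix the basis vectors in their calls.

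Section 2 shows the difficulty and the main idea on a small example. Section 3 provides a solver for shifted systems, which is used in Section 4 to compute Gram matrices. Section 5 contains a perturbation estimate for the angles. We prove Theorem 1.1 in Section 6. In Section 7, we prove Theorem 1.2 and extend it, for two lines, to randomized algorithms.

## 2. A Loss of Accuracy in the Direct Approach.

Let $\mu=1/\kappa\le1/2$ and $A=\operatorname{diag}(1,\mu,\mu)$.

Suppose first that the device guarantees only $\|y-Ax\|\le\varepsilon\|A\|\|x\|$, as an ordinary floating-point product does. Then the answer $Ax$ is also legitimate for $A'=\operatorname{diag}(1,\mu(1+\delta),\mu)$, where $\delta=\min\{1,\varepsilon\kappa\}$. The tangent of the angle between $(0,1,0)^T$ and $(0,1,1)^T$ is $1$ for $A$ and $(1+\delta)^{-1/2}$ for $A'$. With this weaker device, an error of order $\min\{1,\varepsilon\kappa\}$ is therefore unavoidable, whatever the number of calls.

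Under (1.2), a call with $(0,1,0)^T$ distinguishes the two matrices unless $\delta=O(\varepsilon)$. Direct multiplication is nevertheless inaccurate. For $x=(1,\sqrt\kappa,0)^T$ we have $x^TAx=2$ and $\|Ax\|\ge1$. The admissible error $(0,\varepsilon,0)^T$ changes $x^T\operatorname{dev}(x)$ by $\varepsilon\sqrt\kappa$.

Now take $x_1=(0,\sqrt\kappa,0)^T$. By the symmetry of $A$,

$$x^TAx=x_1^TAx_1+(x-x_1)^T(Ax+Ax_1). \tag{2.1}$$

Evaluating the right side with the device causes an error of at most $4\varepsilon$, since the long vector $x_1$ meets only the short product $Ax_1$.

In general the eigenvectors are unknown and the spectrum has many scales. We will apply (2.1) once for each scale, and construct the intermediate vectors with the device itself. They need not be accurate, because (2.1) holds for every $x_1$.

## 3. A Solver for Shifted Systems.

We need rough solutions of $(A+sI)d=f$ for $0<s\le1$. Our iteration uses convolution weights of the kind found in discrete fractional calculus [12]. The analysis is in the frequency domain, cf. [6]. For $0<|z|<1$, let

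$$\varphi(z)=\frac{10(1-z)^\beta}{z(2-z)},\qquad \frac1{\varphi(z)}=\sum_{j\ge1}b_jz^j.$$

On $(0,1)$, the function $\varphi$ decreases from $\infty$ to $0$. Define $a\in(0,1)$ by $\varphi(a)=s$, and put $h=1-a$ and $\xi=|1-z|/h$.

**LEMMA 3.1.** *For $\lambda\in[0,1]$, the function $\Delta_\lambda(z)=|\varphi(z)+\lambda|^2-\varepsilon^2\lambda^2$ is positive for $0<|z|<1$. On the circle $|z|=\sqrt a$, we have $\xi\ge1/2$ and*

$$\Delta_\lambda(z)\ge c\,(\lambda+s)^2\xi^{-2}. \tag{3.1}$$

*Moreover, $1/h\le Cs^{-1/\beta}$.*

*Proof.* Put $w=1-z$, so that $\varphi=10w^\beta/(1-w^2)$ and $|w|<2$.

If $|w|\ge1/2$, then $|\varphi|\ge10|w|^\beta/(1+|w|^2)\ge2$, and hence $\Delta_\lambda\ge3/4$. In particular, $s\le1$ forces $h<1/2$. Thus $s\le\frac{40}{3}h^\beta$, which is the last claim. On the circle, $\operatorname{Re}w\ge1-\sqrt a\ge h/2$. This gives $\xi\ge1/2$ and proves (3.1) when $|w|\ge1/2$.

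If $|w|<1/2$, put $\delta=\pi/2-|\arg w|>0$. Then

$$|\arg(1-w^2)|\le\frac{|w|^2\sin2\delta}{1-|w|^2}\le\frac{2\delta}3,\qquad |\arg\varphi|\le\beta\Big(\frac\pi2-\delta\Big)+\frac{2\delta}3\le\pi-\alpha-\delta.$$

Consequently $\operatorname{Re}\varphi\ge-|\varphi|\cos\alpha\cos\delta$, and

$$\Delta_\lambda=|\varphi|^2+\lambda^2\cos^2\alpha+2\lambda\operatorname{Re}\varphi\ge(1-\cos\delta)\big(|\varphi|^2+\lambda^2\cos^2\alpha\big)>0.$$

On the circle, $\sin\delta=\operatorname{Re}w/|w|\ge1/(2\xi)$, so $1-\cos\delta\ge1/(8\xi^2)$. Also $|\varphi|\ge8(h/2)^\beta\ge3s/20$ and $\cos^2\alpha\ge3/4$. This proves (3.1). □

The absolute constant $L\ge2$ below is fixed in the proof of Lemma 3.2.

**ALGORITHM 3.1: SOLVE$(f,s)$.**

**Input:** *a vector $f$ and a shift $s\in(0,1]$.*

1. *Set $T=\lceil L/h\rceil$ and $\chi_t=\max\{0,\min\{1,\,2-t/T\}\}$.*
2. *For $t=0,\dots,2T-1$, compute*
$$x_t=\sum_{j=1}^tb_j\big((t-j+1)h^2f-y_{t-j}\big),\qquad y_t=\operatorname{dev}(x_t).$$

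**Output:** $d=\sum_t\chi_ta^tx_t$.

**LEMMA 3.2.** *Algorithm 3.1 makes at most $Cs^{-1/\beta}$ calls, and*

$$(A+sI)d=f+Bf+e,\qquad\|B\|\le1/4,\quad\|e\|\le C\varepsilon\|f\|,$$

*where the matrix $B$ depends only on $A$, $s$ and $\varepsilon$.*

*Proof.* The number of calls follows from Lemma 3.1. For the analysis, continue the recurrence with $y_t=Ax_t$ for $t\ge2T$. Let

$$X(z)=\sum_tx_tz^t,\qquad E(z)=\sum_t(y_t-Ax_t)z^t,\qquad g(z)=\frac{h^2}{(1-z)^2}.$$

The recurrence says that $X=(gf-AX-E)/\varphi$. Hence

$$X=X^0-Z,\qquad X^0=g\,(\varphi I+A)^{-1}f,\qquad Z=(\varphi I+A)^{-1}E.$$

These functions are analytic in the unit disc, by Lemma 3.1 and because $E$ is a polynomial.

Let $\langle\cdot\rangle$ denote the mean over $|z|=\sqrt a$. Parseval's identity and (1.2) give $\langle\|E\|^2\rangle\le\varepsilon^2\langle\|AX\|^2\rangle$. Use an orthonormal eigenbasis of $A$, and mark a component by its eigenvalue $\lambda$. Then

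$$\begin{aligned}|E_\lambda|^2-\varepsilon^2\lambda^2|X_\lambda|^2&\ge\Delta_\lambda|Z_\lambda|^2-2\varepsilon^2\lambda^2|X^0_\lambda||Z_\lambda|-\varepsilon^2\lambda^2|X^0_\lambda|^2\\&\ge\tfrac12\Delta_\lambda|Z_\lambda|^2-\varepsilon^2\lambda^2|X_\lambda^0|^2\big(1+2\varepsilon^2\lambda^2/\Delta_\lambda\big)\\&\ge\tfrac12\Delta_\lambda|Z_\lambda|^2-2\varepsilon^2\lambda^2|g|^2|f_\lambda|^2/\Delta_\lambda.\end{aligned}$$

The last step uses $\Delta_\lambda+2\varepsilon^2\lambda^2\le2|\varphi+\lambda|^2$.

The Poisson measure $\omega$ of the point $a$ on our circle has density $h/|1-z|^2=1/(h\xi^2)$. Sum the last inequality over the components and take the mean. By (3.1) and $|g|=\xi^{-2}$, we obtain

$$\int\|(A+sI)Z\|^2\,d\omega\le C\varepsilon^2\|f\|^2. \tag{3.2}$$

For an analytic function $H=\sum H_tz^t$, put $\Lambda(H)=\sum\chi_ta^tH_t$. Then $\Lambda(H)=H(a)-\langle H(z)R(\bar z)\rangle$, where

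$$R(z)=\sum_t(1-\chi_t)z^t=\frac{z^{T+1}(1-z^T)}{T(1-z)^2}.$$

Since $|R|\le(2/L)\,h/|1-z|^2$, we have

$$\|\Lambda(H)-H(a)\|\le\frac2L\int\|H\|\,d\omega,\qquad H(a)=\int H\,d\omega. \tag{3.3}$$

Now $d=\Lambda(X^0)-\Lambda(Z)$. By (3.2) and (3.3), the vector $e=-(A+sI)\Lambda(Z)$ has norm at most $C\varepsilon\|f\|$.

It remains to consider $H_\lambda=(\lambda+s)g/(\varphi+\lambda)$. We have $H_\lambda(a)=1$, and (3.1) gives $|H_\lambda|\le C/\xi\le2C$ on the circle. By (3.3), $|\Lambda(H_\lambda)-1|\le1/4$ for a sufficiently large absolute $L$. Take $B$ to be the function $\lambda\mapsto\Lambda(H_\lambda)-1$ evaluated at $A$. □

## 4. Gram Matrices in the A-based Scalar Product.

We apply $\operatorname{dev}$ and SOLVE to matrices column by column, and write $\operatorname{sym}M=(M+M^T)/2$ and $s_j=2^{-j}$.

**ALGORITHM 4.1: GRAM$(W,J)$.**

**Input:** *a matrix $W\in R^{n\times m}$ and an integer $J\ge0$.*

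1. *Set $X_0=W$ and $Y_0=\operatorname{dev}(X_0)$.*
2. *For $j=1,\dots,J$, compute*
$$D_j=\mathrm{SOLVE}(Y_{j-1},s_j),\qquad X_j=X_{j-1}-D_j,\qquad Y_j=\operatorname{dev}(X_j).$$

**Output:** $M=\operatorname{sym}\big(X_J^TY_J+\sum_{j=1}^JD_j^T(Y_{j-1}+Y_j)\big)$.

The next theorem is the central estimate. The errors made on the $J$ scales do not accumulate.

**THEOREM 4.1.** *Let $\varepsilon\sqrt m\le c$ and $w=\|A^{1/2}W\|$. Algorithm 4.1 makes at most $Cm2^{J/\beta}$ calls, and*

$$\|M-W^TAW\|_F\le C\varepsilon\sqrt m\;w\,\big(w+2^{-J/2}\|W\|\big). \tag{4.1}$$

*Proof.* The number of calls is a geometric sum, by Lemma 3.2. Write $Y_j=AX_j+E_j$, so that $\|E_j\|_F\le\varepsilon\|AX_j\|_F$. Since

$$\operatorname{sym}\big(D_j^TA(X_{j-1}+X_j)\big)=X_{j-1}^TAX_{j-1}-X_j^TAX_j,$$

the exact terms telescope, and

$$M-W^TAW=\operatorname{sym}\Big(X_J^TE_J+\sum_{j=1}^JD_j^T(E_{j-1}+E_j)\Big). \tag{4.2}$$

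We have $AX_j-s_jD_j=AX_{j-1}-(A+s_jI)D_j$. The matrix $B$ of Lemma 3.2 is the same for all columns, so

$$AX_j-s_jD_j=-B_jAX_{j-1}+N_j,\qquad\|B_j\|\le\tfrac14,\quad\|N_j\|_F\le C\varepsilon\|AX_{j-1}\|_F. \tag{4.3}$$

For a unit vector $v\in R^m$, put $x_j=X_jv$, $d_j=D_jv$, and

$$\Phi(v)=\sum_{j=0}^J\frac{\|Ax_j\|^2}{s_j}+\sum_{j=1}^Js_j\|d_j\|^2.$$

Using $x_{j-1}=x_j+d_j$ and then (4.3), we find

$$\begin{aligned}\|x_{j-1}\|_A^2-\|x_j\|_A^2\ge2d_j^TAx_j&=s_j\|d_j\|^2+\frac{\|Ax_j\|^2-\|Ax_j-s_jd_j\|^2}{s_j}\\&\ge s_j\|d_j\|^2+\frac{\|Ax_j\|^2}{s_j}-\frac{\|Ax_{j-1}\|^2}{4s_{j-1}}-\frac{4\|N_jv\|^2}{s_{j-1}}.\end{aligned}$$

Sum over $j$, and use $\|Ax_0\|^2\le\|x_0\|_A^2\le w^2$. This gives

$$\Phi(v)\le3w^2+6\sum_{j=1}^J\frac{\|N_jv\|^2}{s_{j-1}}. \tag{4.4}$$

Let $\Phi_F$ be the sum of $\Phi(v)$ over an orthonormal basis of $R^m$. By (4.3) and (4.4), $\Phi_F\le3mw^2+C\varepsilon^2\Phi_F$. Hence $\Phi_F\le6mw^2$ if $c$ is small. Returning to (4.4), we get $\Phi(v)\le3w^2+C\varepsilon^2mw^2\le4w^2$ for every unit $v$.

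Thus the matrix obtained by stacking the blocks $\sqrt{s_j}\,D_j$ has spectral norm at most $2w$. The stack of the blocks $(E_{j-1}+E_j)/\sqrt{s_j}$ has Frobenius norm at most $3\varepsilon\sqrt{\Phi_F}$. The sum over $j$ in (4.2) is therefore bounded by $C\varepsilon\sqrt m\,w^2$.

For the remaining term, we have

$$\|X_J\|\le\|W\|+\sum_j\|D_j\|\le\|W\|+7ws_J^{-1/2},\qquad\|E_J\|_F\le\varepsilon\sqrt{s_J\Phi_F},$$

and (4.1) follows. □

**REMARK 4.1.** *The splitting $W=X_J+\sum D_j$ is modeled on the dyadic decompositions of real interpolation theory [1], where $\|x\|_A$ lies halfway between $\|x\|$ and $\|Ax\|$. The one-step energy inequality is of the type used for proximal methods with relative errors [16].*

## 5. Perturbation of the Scalar Product.

A change of the scalar product affects the angles in the relative sense. For a single angle, this is the generalized Wielandt inequality, see [10]. The version that we need follows from the Gelfand–Naimark theorem [2, Theorem III.4.5]: for invertible $X$ and $Y$, the vector $\log\sigma(XY)-\log\sigma(Y)$ is majorized by $\log\sigma(X)$, where $\sigma$ lists the singular values in decreasing order.

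**LEMMA 5.1.** *Let $\mathcal F+\mathcal G=R^m$. Let $\hat\theta_i$ be the Euclidean principal angles, and let $\theta_i$ be the angles in the scalar product of a positive definite matrix $H$. Then the same angles vanish in both lists, and*

$$\sum_{\theta_i>0}\log^2(\hat\theta_i/\theta_i)\le\tfrac12\|\log H\|_F^2.$$

*Proof.* Suppose first that $\mathcal F\cap\mathcal G=\{0\}$. Consider the positive definite forms $\|f-g\|^2$ and $\|f+g\|^2$ on $\mathcal F\times\mathcal G$. In bases of principal vectors, one sees that the eigenvalues of the first form relative to the second are $\tan^2(\hat\theta_i/2)$, $\cot^2(\hat\theta_i/2)$, and $p-q$ ones. The same holds for $\theta_i$ with the $H$-norms.

Both maps $(f,g)\mapsto f\pm g$ are isomorphisms onto $R^m$. Hence the eigenvalues of each new form relative to the old one are those of $H$. Replace the two forms one at a time. By the Gelfand–Naimark theorem, each replacement moves the ordered vector of logarithms of the eigenvalues by at most $\|\log H\|_F$ in the Euclidean norm. Therefore

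$$8\sum_i\big(\log\tan(\hat\theta_i/2)-\log\tan(\theta_i/2)\big)^2\le4\|\log H\|_F^2.$$

The derivative of $\log\tan(\theta/2)$ is $1/\sin\theta\ge1/\theta$, which gives the claim.

In general, both lists contain $\dim(\mathcal F\cap\mathcal G)$ zeros. The other angles are those between the images of $\mathcal F$ and $\mathcal G$ in $R^m/(\mathcal F\cap\mathcal G)$, equipped with the quotient norms. There, $H$ is replaced by the inverse of the compression of $H^{-1}$ to $(\mathcal F\cap\mathcal G)^\perp$. By interlacing, this does not increase $\|\log H\|_F$. □

## 6. The Algorithm.

Estimate (4.1) gives relative accuracy on a whole subspace only if the basis $W$ is already well conditioned in the $A$-norm. We obtain such a basis by continuation through the scalar products of $A+\tau I$. Put

$$\ell=\lceil\log_2\kappa\rceil,\qquad J=\min\{\ell,\lfloor\beta\log_2k\rfloor\},\qquad\nu=2^{\ell-J}.$$

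Let $\tau_j=2^{-j}/\nu$ for $0\le j\le J$, and let $\tau_{J+1}=0$.

**ALGORITHM 6.1: ANGLES.**

**Input:** *bases of $\mathcal F$ and $\mathcal G$, the device, and the numbers $\varepsilon,\kappa,k$.*

1. *Let $\mathcal S=\mathcal F+\mathcal G$ and $m=\dim\mathcal S$. For $i=1,\dots,m$, choose a nonzero $w_i\in\mathcal S$ orthogonal to $y_1,\dots,y_{i-1}$, compute $y_i=\operatorname{dev}(w_i)+\tau_0w_i$, and scale both vectors by a common factor so that $w_i^Ty_i=1$. Set $W_0=[w_1,\dots,w_m]$.*
2. *For $j=0,\dots,J$, compute*
$$H_j=\mathrm{GRAM}(W_j,j)+\tau_{j+1}W_j^TW_j,\qquad W_{j+1}=W_jH_j^{-1/2}.$$
3. *Set $Q=W_{J+1}$. Express $\mathcal F$ and $\mathcal G$ in the basis $Q$, and compute the Euclidean principal angles $\hat\theta_i$ of the resulting subspaces of $R^m$.*

**Output:** *$Q$ and $\hat\theta_1,\dots,\hat\theta_q$.*

Step 1 is a Gram–Schmidt process with one product per column, cf. [7]. Step 3 makes no calls.

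*Proof of Theorem 1.1.* We have $1\le\nu\le\max\{1,4\kappa k^{-\beta}\}$. Hence

$$\eta:=\varepsilon\sqrt{m\nu}\le2\sqrt m\,\rho(k),$$

and we may assume that $\eta$ is below any fixed absolute constant. We show by induction that

$$\tfrac12I\le W_j^T(A+\tau_jI)W_j\le2I. \tag{6.1}$$

Let $B=A+\tau_0I$. In Step 1, $y_i=Bw_i+e_i$ with $\|e_i\|\le\varepsilon\|w_i\|_B$. Also $\|x\|\le\sqrt\nu\,\|x\|_B$ for all $x$. Thus $w_i^Ty_i>0$, and the scaling is possible. The symmetric matrix $O=W_0^TBW_0-I$ has the entries $O_{il}=-w_i^Te_l$ for $l\le i$. Consequently

$$\|O\|_F\le\sqrt2\,\|W_0\|\,\|[e_1,\dots,e_m]\|_F\le\sqrt2\,\eta\,(1+\|O\|).$$

This gives $\|O\|\le1/2$ and proves (6.1) for $j=0$. In particular, $W_0$ is a basis of $\mathcal S$.

Assume (6.1) for some $j\le J$, and let $H_j^\circ=W_j^T(A+\tau_{j+1}I)W_j$. Then $H_j^\circ\ge I/4$. For $j<J$ this follows from $\tau_{j+1}=\tau_j/2$, and for $j=J$ from $\tau_J\le1/\kappa$ and (1.1). Moreover, $\|A^{1/2}W_j\|\le\sqrt2$ and $2^{-j/2}\|W_j\|\le\sqrt{2\nu}$. Theorem 4.1 yields

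$$\|H_j-H_j^\circ\|_F\le C\eta\le1/8.$$

Hence $H_j\ge I/8$ and

$$\|W_{j+1}^T(A+\tau_{j+1}I)W_{j+1}-I\|_F=\|H_j^{-1/2}(H_j^\circ-H_j)H_j^{-1/2}\|_F\le8C\eta.$$

This proves (6.1) for $j+1$. For $j=J$, it is the required bound on $Q^TAQ-I$.

In the coordinates of $Q$, the true angles are those in the scalar product of $H=Q^TAQ$. Since $\|\log H\|_F\le C\eta$, Lemma 5.1 gives the statements about the angles. The number of calls is at most $m+Cm\sum_{j\le J}2^{j/\beta}\le Cmk$. □

**REMARK 6.1.** *Multiply the principal vectors found in Step 3 by $Q$ to obtain matrices $U$ and $V$. Each of $U^TAU-I$, $V^TAV-I$ and $U^TAV-\operatorname{diag}(\cos\hat\theta_i)$ then has norm at most $\|Q^TAQ-I\|$. Residuals of this kind are seen in [8] to grow linearly with $\kappa$. Under the assumptions of Theorem 1.1, with $k=\kappa^{1/\beta}$, they are $O(\varepsilon\sqrt{p+q})$ for every $\kappa$.*

**REMARK 6.2.** *The lower bound in (1.1) is used only on $\mathcal F+\mathcal G$. On the whole space, $0\le A\le I$ suffices.*

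## 7. Optimality of the Algorithm.

We construct answers that are admissible for two different matrices. As in [17], they come from a fixed perturbed operator. Here a part of the permitted error is held in reserve, and is used to conceal a change of the smallest eigenvalues. The embedding into $R^n$ follows the resisting-oracle method [13].

Let $\mu=1/\kappa$, $N=kq$, and

$$\psi(z)=\frac{(1-z)^\beta}{20z},\qquad a=e^{-1/(2k)},\qquad s=\psi(a),\qquad\zeta(z)=\mu+s-\psi(z).$$

Then $\zeta(a)=\mu$ and $k^{-\beta}/320\le s\le1/20$. On the unit circle, define

$$\lambda(z)=\mu+s+|\psi(z)|/\cos\alpha\in[\mu,1].$$

For $z=e^{it}$ with $0<t<2\pi$, the argument of $-\psi(z)$ is $\alpha(1-t/\pi)\in[-\alpha,\alpha]$. The law of cosines gives $|\zeta-\lambda|\le\varepsilon(\lambda-\mu-s)$. Hence

$$\varepsilon^2\lambda^2-|\zeta-\lambda|^2\ge\varepsilon^2s\lambda. \tag{7.1}$$

Let $\omega$ now be the Poisson measure of $a$ on the unit circle. For a polynomial $R(x)$ with coefficients in $R^q$, put $\|R\|_\omega^2=\int\|R(\zeta)\|^2d\omega$. The following lemma controls arbitrary mixing of the $q$ coordinates.

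**LEMMA 7.1.** *Let $\mathcal P_0$ be the space of constant vector polynomials, and let*

$$\mathcal P_t=\mathcal P_{t-1}+\operatorname{span}\{xR_t(x)\},\qquad R_t\in\mathcal P_{t-1},\quad t=1,\dots,N.$$

*There is an orthogonal projector $\Pi$ in $R^q$, of rank at least $q/2$, such that $\|\Pi R(\mu)\|\le e\,\|R\|_\omega$ for all $R\in\mathcal P_N$.*

*Proof.* We construct matrix polynomials $\Theta_t$ such that $\Theta_t(z)R(\zeta(z))$ is analytic in the unit disc for every $R\in\mathcal P_t$. Start with $\Theta_0=I$.

The only singularity of $\zeta$ in the disc is a simple pole at $0$. Hence $\zeta\,\Theta_{t-1}R_t(\zeta)$ has at most a simple pole there, and its residue is real. Choose a real unit vector $v$ whose span contains the residue. The Blaschke–Potapov factor in

$$\Theta_t(z)=(I-vv^T+zvv^T)\,\Theta_{t-1}(z)$$

removes the pole.

The matrix $\Theta_N$ is unitary on the unit circle. The Poisson formula therefore gives $\|\Theta_N(a)R(\mu)\|\le\|R\|_\omega$ for $R\in\mathcal P_N$. The real matrix $\Theta_N(a)$ is a contraction with determinant $a^N=e^{-q/2}$. Thus at least $q/2$ of its singular values are at least $1/e$. Let $\Pi$ project onto the span of the corresponding right singular vectors. □

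*Proof of Theorem 1.2.* Regard $\mathcal H=R^q\oplus L^2(\omega;\mathbb C^q)$ as a real Hilbert space. Let $A_0$ and $\widetilde A$ act as multiplication by $\mu$ on the first summand, and by $\lambda$ and $\zeta$, respectively, on the second. To a vector polynomial $R$, assign

$$[R]=\big(\mu^{-1/2}R(\mu),\ \lambda^{-1/2}R(\zeta)\big)\in\mathcal H.$$

Then $\widetilde A[R]=[xR]$. Let $b_1,\dots,b_q$ be the images of the coordinate vectors of $R^q$, and let $\mathcal K_0$ be their span.

*The subspaces.* Fix an isometry $U:\mathcal K_0\to R^n$ and orthonormal vectors $o_1,\dots,o_q$ orthogonal to its range. Set

$$\mathcal F=\operatorname{span}\{Ub_i+o_i\},\qquad\mathcal G=\operatorname{span}\{Ub_i-o_i\}.$$

*The answers.* We may assume that exactly $N$ calls are made. Write the argument of call $t$ as

$$x_t=U\xi_t+x_t^\perp,\qquad\xi_t\in\mathcal K_{t-1},\quad x_t^\perp\perp U\mathcal K_{t-1},$$

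and let $\mathcal K_t=\mathcal K_{t-1}+\operatorname{span}\{\widetilde A\xi_t\}$. If the dimension increases, extend $U$ isometrically. Choose the image of the new direction orthogonal to $U\mathcal K_{t-1}$, to all $o_i$, and to $x_1,\dots,x_t$. This is possible because $n\ge2q+2N$. The answer is

$$y_t=U\widetilde A\xi_t+x_t^\perp. \tag{7.2}$$

At the end, all $x_t^\perp$ and all $o_i$ are orthogonal to $U\mathcal K_N$.

*The two matrices.* We have $\mathcal K_t=[\mathcal P_t]$ for a chain as in Lemma 7.1. With the projector from that lemma, put

$$A_1=A_0+\mu\delta\,(\Pi\oplus0),\qquad\delta=\tfrac12\min\big\{1,\ \varepsilon\sqrt{1+\kappa s/e^2}\big\}.$$

Then $\delta\ge c\min\{1,\rho(k)\}$, and the spectra of $A_0$ and $A_1$ lie in $[\mu,1]$.

Take a nonzero $\xi=[R]\in\mathcal K_N$. For $j=0,1$, inequality (7.1) and Lemma 7.1 give

$$\begin{aligned}\varepsilon^2\|A_j\xi\|^2-\|\widetilde A\xi-A_j\xi\|^2&\ge\varepsilon^2\mu\|R(\mu)\|^2+\varepsilon^2s\|R\|_\omega^2-\mu\delta^2\|\Pi R(\mu)\|^2\\&\ge\tfrac34\varepsilon^2\big(\mu\|R(\mu)\|^2+s\|R\|_\omega^2\big)>0.\end{aligned}$$

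Let $P$ be the orthogonal projector onto $\mathcal K_N$, and suppose that $\widetilde A\xi\in\mathcal K_N$. Replacing $A_j\xi$ with $PA_j\xi$ increases the left side by $(1-\varepsilon^2)\|(I-P)A_j\xi\|^2$. Hence

$$\|\widetilde A\xi-PA_j\xi\|<\varepsilon\|PA_j\xi\|. \tag{7.3}$$

Define the $n$-by-$n$ matrices

$$A^{(j)}=UPA_jU^T+(I-UU^T),\qquad j=0,1.$$

Both satisfy (1.1), and $A^{(j)}x_t=UPA_j\xi_t+x_t^\perp$. By (7.3), every answer (7.2) satisfies (1.2) for both matrices. The algorithm therefore has the same output in the two cases.

*The angles.* In either scalar product, the $o_i$ are orthonormal and are orthogonal to the $Ub_i$. The Gram matrix of the $Ub_i$ is $2I$ for $A^{(0)}$ and $2I+\delta\Pi$ for $A^{(1)}$. Diagonalizing $\Pi$ splits $(\mathcal F,\mathcal G)$ into pairs of lines in $q$ mutually orthogonal planes.

For $A^{(0)}$, all angles equal $2\arctan2^{-1/2}$. For $A^{(1)}$, at least $q/2$ of them are reduced to $2\arctan(2+\delta)^{-1/2}$, and the others are unchanged. The two lists are at root-mean-square distance at least $c\delta$. By the triangle inequality, $\operatorname{err}\ge c\delta$ for one of the matrices. □

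The projector $\Pi$ depends on the calls, which is why Theorem 1.2 concerns deterministic algorithms. For $q=1$ this dependence disappears, and the random rotation technique of [18] applies.

**THEOREM 7.2.** *Let $p=q=1$ and $\kappa\ge2$, let $k$ be a positive integer, and let $n$ be sufficiently large in terms of $\varepsilon,\kappa,k$. For every randomized algorithm making at most $k$ calls, there are two lines, a matrix satisfying (1.1), and a device satisfying (1.2), for which $\operatorname{err}\ge c\min\{1,\rho(k)\}$ with probability at least $0.45$.*

*Proof.* Let $\mathcal K_t$ consist of all $[R]$ with $\deg R\le t$. Then $\Pi=1$, and (7.3) holds for all nonzero $\xi\in\mathcal K_{k-1}$. Extend $U$ to $\mathcal K_k$ in advance, uniformly at random among isometries with range orthogonal to $o_1$. Run the algorithm with the answers (7.2).

Let $\xi_t'=U^Tx_t^\perp$. Normalize $\|x_t\|=1$. Whether (7.2) is admissible depends only on $\xi_t$ and $\xi_t'$, and not on $n$. If $\xi_t'=0$, then (1.2) holds strictly for both matrices, by (7.3). By compactness, there is $\tau>0$, independent of $n$, such that (1.2) holds for both whenever $\|\xi'_t\|\le\tau$.

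The vector $x_t$ depends only on the random choices of the algorithm and on $U|_{\mathcal K_{t-1}}$. Given these, the remaining columns of $U$ are uniform in a space of dimension at least $n-k-1$. Thus the expectation of $\|\xi_t'\|^2$ is at most $k/(n-k-1)$. For large $n$, Markov's inequality shows that all $k$ answers are admissible for both matrices with probability at least $0.9$.

Let the actual device use (7.2) when it is admissible, and the exact product otherwise. On the event above, the outputs for the two matrices coincide, so one of them has $\operatorname{err}\ge c\delta$. For one fixed $j$, this happens with probability at least $0.45$. By averaging, we can also fix $U$. □

## 8. Conclusion.

For a device with relative error $\varepsilon$, and exact arithmetic outside it, we have proved the following:

- If $\varepsilon\sqrt{p+q}$ is below an absolute constant, every principal angle can be computed with relative error $O(\varepsilon\sqrt{p+q})$, whatever the condition number of $A$. The same bound holds for the loss of $A$-orthogonality of the computed basis.
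- For $p=q$ and small $\rho(k)\sqrt q$, the root-mean-square relative error after $O(kq)$ calls is $O(\rho(k))$.
- For $\kappa\ge2$, this order is optimal among deterministic algorithms in dimension $n\ge2(k+1)q$. For two lines in a sufficiently large dimension, it is also optimal among randomized algorithms.

We have not determined the precision required outside the device, the sharp dependence on the dimensions when $p\gg q$, or the possible gain from randomization for large $q$.
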